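# Clustering of Data with Missing Entries: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Poddar and Jacob states that an $\ell_0$ fusion penalty recovers well-separated clusters from incomplete data with probability exceeding $1-\eta_0$, for an explicit $\eta_0$. We show that this statement is false, so it cannot be proved at full strength. As the clusters grow, $1-\eta_0$ tends to one while the probability of recovery tends to zero. We prove a corrected guarantee for the same optimization problem under the same assumptions, using only two counting steps and Markov's inequality. A separate argument repairs the original formula by changing one constant, and establishes the original bound in an explicit range of parameters.

## 1. Introduction

Fusion penalties turn clustering into an optimization problem. Every data point receives its own estimate of a cluster centre, and the penalty encourages these estimates to coincide [1]. Both this approach and $k$-means have been adapted to data with missing entries [2, 3]. A basic question is how many entries must be observed for such a method to return the true clusters.

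Poddar and Jacob studied this question for an $\ell_0$ fusion penalty. Their guarantee is Theorem 2.4 in both [4] and the longer paper [5], which contains the proofs (we refer to the arXiv versions). They combine two tail bounds to control a pair of points, sum over all large sets that mix different clusters, and then compare the costs of partitions. We know of no other proof and no earlier correction. More recently, Guan analyzed $k$-means with missing data [6], and Even obtained statistical and computational thresholds for Gaussian mixtures [7]. These works concern other estimators.

In this paper, we show that the guarantee of [4] is false as stated. The obstruction is a point with no observed entries, which is familiar from matrix completion [8] and also appears in the lower bounds of [7]. We then give a corrected guarantee with a short proof, contained entirely in Appendix A. The idea is that an incorrect solution must merge many pairs of points from different clusters. It is therefore enough to bound the expected number of pairs that can be merged. This requires no exponential tail bounds, no enumeration of sets, and no independence between pairs. Finally, we show how much of the original formula can be retained, and test the sharpness of our bounds on explicit datasets.

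## 2. Clustering using $\ell_0$ fusion penalty

### 2.1 Background

Fix points $\mathbf x_1,\dots,\mathbf x_{KM}\in\mathbb R^P$, divided into $K\ge2$ clusters of $M\ge2$ points each. Every entry is observed independently with probability $p_0\in(0,1]$, and we write $q=1-p_0$. Let $\mathbf S_i$ select the observed entries of $\mathbf x_i$. The problem studied in [4] is

$$
\min_{\{\mathbf u_i\}}\ \sum_{i=1}^{KM}\sum_{j=1}^{KM}\|\mathbf u_i-\mathbf u_j\|_{2,0}
\quad\text{s.t.}\quad
\|\mathbf S_i(\mathbf x_i-\mathbf u_i)\|_\infty\le\frac\epsilon2\ \text{ for all } i, \tag{1}
$$

where $\|\mathbf v\|_{2,0}$ is $0$ if $\mathbf v=\mathbf 0$ and $1$ otherwise.

Two points are *merged* if $\mathbf u_i=\mathbf u_j$, and *split* otherwise. The cost in (1) is thus twice the number of split pairs. A *cross pair* is an unordered pair of points from different clusters, and there are $N=\binom K2M^2$ such pairs. A set of points is *compatible* if one vector $\mathbf u$ satisfies the constraints of all its members.

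A minimizer is *correct* if it splits exactly the cross pairs. We denote by $p_{\rm fail}$ the probability that some minimizer is incorrect. Our lower bounds on $p_{\rm fail}$ come from events on which every minimizer is incorrect, so no result depends on how ties are broken.

### 2.2 Central Assumptions

We work throughout under the assumptions of [4].

- **A.1: Cluster separation.** Every cross pair satisfies $\|\mathbf x_i-\mathbf x_j\|_2\ge\delta>0$.
- **A.2: Cluster size.** Every pair within a cluster satisfies $\|\mathbf x_i-\mathbf x_j\|_\infty\le\epsilon$.
- **A.3: Feature concentration.** Every cross pair satisfies $P\|\mathbf x_i-\mathbf x_j\|_\infty^2\le\mu_0\|\mathbf x_i-\mathbf x_j\|_2^2$.

As in [4], we also assume that $\kappa=\epsilon\sqrt P/\delta<1$. In [4] the bound in A.2 is attained in each cluster. Our examples have this property, but our proofs do not need it.

### 2.3 Theoretical Guarantees

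The results involve the following quantities.

- Lower bound on the number of features that distinguish a cross pair: $s=\rho P$, where $\rho=(1-\kappa^2)/\mu_0$.
- Upper bound on the probability that a cross pair is compatible: $\beta=(1-p_0^2)^s$.
- Sum over mixed sets: a *mixed set* $I$ consists of $M$ points, not all from one cluster. If it has $m_k$ points in cluster $k$, it contains $c(I)=\frac12(M^2-\sum_km_k^2)$ cross pairs. We put
$$
\eta(z)=\sum_{I\text{ mixed}}z^{c(I)}
=\sum_{\substack{m_1+\dots+m_K=M\\0\le m_k<M}}z^{\frac12(M^2-\sum_km_k^2)}\prod_k\binom M{m_k}.
$$
- Constants of [4]:
$$
\gamma_0=(e/2)^{-p_0^2P/2},\qquad \delta_0=e^{-p_0^2P\rho^2},\qquad \beta_0=1-(1-\gamma_0)(1-\delta_0),\qquad \eta_0=\eta(\beta_0).
$$

In this notation, the main theorem of [4] asserts that

$$
p_{\rm fail}<\eta_0. \tag{2}
$$

**Proposition 2.1.** *Let $p_0<1$. The probability that (1) has a correct minimizer is at most $(1-q^P)^{KM}$. If $M\to\infty$ with $K,P,p_0,\kappa,\mu_0$ fixed, then $p_{\rm fail}\to1$ and $\eta_0\to0$. In particular, (2) is false in general.*

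The proof is in Appendix B, and Section 4.1 gives an explicit dataset. The term $\beta_0^{c(I)}$ in $\eta_0$ is the bound one would obtain if different cross pairs were compatible independently. However, pairs that share a point are dependent. A set of $M-1$ points from one cluster and one outsider is compatible with probability at least $q^P$, whereas its term in $\eta_0$ is $\beta_0^{M-1}$.

The next two lemmas give a guarantee that is unaffected by this dependence. We say that feature $f$ *separates* $\mathbf x_i$ and $\mathbf x_j$ if $|\mathbf x_i(f)-\mathbf x_j(f)|>\epsilon$.

**Lemma 2.2.** *Every cross pair is separated by at least $s$ features, and is compatible with probability at most $\beta$.*

**Lemma 2.3.** *Every incorrect minimizer of (1) merges at least $M$ cross pairs.*

Markov's inequality then gives our main result.

**Theorem 2.4.** *All minimizers of (1) are correct, except with probability*

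$$
p_{\rm fail}\le\binom K2\,M\,(1-p_0^2)^{P(1-\kappa^2)/\mu_0}.
$$

These three statements are proved in Appendix A. In particular, recovery has probability at least $1-\alpha$ whenever

$$
p_0^2P\ \ge\ \frac{\mu_0}{1-\kappa^2}\,\log\frac{K^2M}{2\alpha}.
$$

This confirms the conclusions of [4] about the benefits of separation, low coherence and dense sampling. Setting $p_0=1$ recovers their theorem for complete data.

**Corollary 2.5.** *If no entries are missing, every minimizer of (1) is correct.*

We can also retain the form of (2), provided that $\beta_0$ is replaced by a quantity depending on $M$. For $p_0<1$, let $w$ be the unique root in $(q,1)$ of $w+p_0w^{M-1}=1$, and put

$$
\beta_M=(q/w)^{s/(M-1)}.
$$

For $M=2$, this equals $\beta$.

**Lemma 2.6.** *If $p_0<1$, a mixed set $I$ is compatible with probability at most $\beta_M^{c(I)}$.*

**Theorem 2.7.** *If $p_0<1$, then $p_{\rm fail}\le\eta(\beta_M)$.*

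**Corollary 2.8.** *The original bound (2) holds if $p_0=1$, or if*

$$
\min\{M-1,\ 1+2(M-1)p_0\}\le\max\{1/\rho,\ 6\rho\}.
$$

*In particular, it always holds for $M=2$ and $M=3$.*

These results are proved in Appendices C and D. They are not needed for Theorem 2.4.

## 3. Relaxation of exact recovery

Exact recovery fails for large $M$ because a single poorly observed point prevents it. If we ask only that most pairs be classified correctly, the dependence on $M$ disappears. Call a pair *misclassified* if it is a merged cross pair, or a split pair within a cluster.

**Corollary 3.1.** *For any choice of minimizer of (1), the expected fraction of misclassified pairs is at most $2\beta$.*

This follows from the count used for Lemma 2.3, as shown at the end of Appendix A.

## 4. Results

### 4.1 Study of the Original Guarantee

Let $K=2$, and let $\mathbf 1\in\mathbb R^P$ be the all-ones vector. The first cluster consists of $M$ equally spaced points from $\mathbf 0$ to $\mathbf 1$, and the second is its translate by $3\cdot\mathbf 1$. For every $M$, the assumptions hold with $\epsilon=1$, $\delta=2\sqrt P$, $\mu_0=1$ and $\kappa=1/2$.

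Take $P=4$, $p_0=1/2$ and $M=1000$. Then $\gamma_0=\sqrt{2/e}$ and $\delta_0=e^{-9/16}$, so $\beta_0<0.94$. Inequality (4) in Appendix B gives $\eta_0<10^{-7}$. Thus (2) promises recovery with probability above $1-10^{-7}$. By Proposition 2.1, the true probability is at most

$$
(15/16)^{2000}<10^{-56}.
$$

### 4.2 Study of the Corrected Guarantees

Let $K=2$ and $p_0<1$, and fix an integer $s$ with $1\le s\le P$. Take $M$ copies of $\mathbf 0$, and $M$ copies of a vector with $s$ ones and $P-s$ zeros. Then $\epsilon=\kappa=0$ and $\mu_0=P/s$, so $s$ agrees with its earlier definition. By Appendix B, recovery fails whenever a whole cluster together with one outsider is compatible.

This happens if some point misses all $s$ informative features. Together with Theorem 2.4, this gives

$$
1-(1-q^s)^{2M}\le p_{\rm fail}\le M(1-p_0^2)^s.
$$

For fixed $p_0$, it is therefore necessary and sufficient that $s$ be at least of order $\log M$. For $s=1$, the ratio of the two bounds tends to one as $p_0\to1$. Hence, for two clusters, the factor $M$ in Theorem 2.4 cannot be replaced by any smaller function of $M$.

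The base $1-p_0^2$ can be improved when $s$ is large. A given point together with the opposite cluster is compatible with probability $(q+p_0q^M)^s$. Since $c(I)\ge M-1$ for every mixed set, Theorem 2.7 gives

$$
(q+p_0q^M)^s\le p_{\rm fail}\le\binom{2M}{M}(q/w)^s.
$$

Both bases tend to $q$ as $M\to\infty$, because $w\to1$. The exponential rate in $s$ given by Theorem 2.7 is thus asymptotically optimal for large clusters.

## 5. Conclusion

The recovery probability stated in [4] is incorrect for large clusters. Under the same assumptions, the $\ell_0$ fusion penalty fails with probability at most $\binom K2M(1-p_0^2)^s$, and this follows from counting compatible pairs. The original formula becomes valid when $\beta_0$ is replaced by $\beta_M$, and it holds unchanged in the range of Corollary 2.8.

## Appendix A: Proof of Theorem 2.4

**Proof of Lemma 2.2.** Let $\mathbf d$ be the difference of a cross pair, and let $n$ be the number of features that separate it. By A.1 and A.3,

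$$
\|\mathbf d\|_2^2\le n\|\mathbf d\|_\infty^2+P\epsilon^2\le\Big(\frac{n\mu_0}{P}+\kappa^2\Big)\|\mathbf d\|_2^2,
$$

so $n\ge s$. If the pair is compatible, the triangle inequality shows that no separating feature is observed in both points. This event has probability $(1-p_0^2)^n\le\beta$. ∎

**Proof of Lemma 2.3.** We compare with the true partition by counting pairs, as is usual in correlation clustering [9]. Assign to every point the centre of the smallest axis-parallel box containing its cluster. This is feasible by A.2 and costs at most $2N$. A minimizer that merges $a$ cross pairs and splits $b$ pairs within clusters costs $2(N-a+b)$. Hence

$$
b\le a. \tag{3}
$$

If the minimizer is incorrect, then $a+b>0$, so it merges some cross pair. Consider the two clusters that this pair meets.

- If one of them contains no split pair, all its $M$ points are merged with an outsider, so $a\ge M$.
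- Otherwise each is divided into at least two parts, and so contains at least $M-1$ split pairs. Then $a\ge b\ge2(M-1)\ge M$. ∎

**Proof of Theorem 2.4.** Let $X$ be the number of compatible cross pairs. Merged pairs are compatible, so the two lemmas give

$$
p_{\rm fail}\le\Pr(X\ge M)\le\frac{\mathbb E X}{M}\le\frac{N\beta}{M}=\binom K2M\beta. \qquad ∎
$$

**Proof of Corollary 3.1.** By (3), the number of misclassified pairs is $a+b\le2a\le2X$. Its expectation is at most $2N\beta\le2\beta\binom{KM}2$. ∎

## Appendix B: Proof of Proposition 2.1

Suppose that a whole cluster together with one outsider is compatible. Give these $M+1$ points a common feasible vector, and give all other points the box centres of Appendix A. This merges at least $M$ cross pairs and splits at most $M-1$ pairs within clusters. Its cost is below $2N$, so no minimizer is correct.

A point with no observed entries can serve as the outsider for any other cluster. A correct minimizer can therefore exist only if every point has an observed entry. This has probability $(1-q^P)^{KM}$, which tends to zero.

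It remains to bound $\eta_0$. If a mixed set has $\max_k m_k=M-t$, then $t\ge1$ and $\sum_km_k^2\le M(M-t)$, so $c(I)\ge tM/2$. The number of such sets is at most

$$
K\binom Mt\binom{(K-1)M}{t}\le K\,\frac{((K-1)M^2)^t}{t!}.
$$

Summing over $t\ge1$ gives, for $0\le z\le1$,

$$
\eta(z)\le K\Big(\exp\big((K-1)M^2z^{M/2}\big)-1\Big). \tag{4}
$$

Since $\beta_0<1$ does not depend on $M$, we obtain $\eta_0\to0$. Section 4.1 provides datasets with the same parameters for every $M$, so (2) is false. ∎

## Appendix C: Proofs of Lemma 2.6 and Theorem 2.7

Write $\Delta=M-1$ and $\tau=(q/w)^{1/\Delta}\in(0,1)$, so that $\beta_M=\tau^s$.

**Proof of Lemma 2.6.** Let $G$ be a graph with $m$ edges and maximum degree at most $\Delta$. Select each vertex independently with probability $p_0$, and let $Z(G)$ be the probability that no edge has both ends selected. We first show that

$$
Z(G)\le\tau^m. \tag{5}
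$$

We use the maximum-degree induction of Galvin and Zhao [10], with which Sah, Sawhney, Stoner and Zhao [11] proved sharp bounds of this kind. The estimate (5) needs only one convexity check. The function

$$
g(d)=q\tau^{-d}+p_0q^d\tau^{-d^2}
$$

is convex, since each term is the exponential of a convex function. Also $g(0)=1$ and $g(\Delta)=w+p_0w^\Delta=1$. Hence $g\le1$ on $[0,\Delta]$.

We induct on the number of vertices, noting that (5) is trivial when $m=0$. Let $v$ be a vertex of maximum degree $d$. Deleting $v$ removes $d$ edges. Deleting $v$ and its neighbours removes at most $d^2$ edges, since every removed edge meets one of the $d$ neighbours. If $v$ is selected, none of its neighbours may be selected. Conditioning on whether $v$ is selected therefore gives

$$
Z(G)\le q\tau^{m-d}+p_0q^d\tau^{m-d^2}=\tau^mg(d)\le\tau^m.
$$

Now let $G_f$ be the graph on $I$ whose edges are the pairs separated by feature $f$. These graphs have maximum degree at most $\Delta$. By Lemma 2.2, they have at least $s\,c(I)$ edges in total. If $I$ is compatible, then for every $f$, no edge of $G_f$ has feature $f$ observed at both ends. Different features are sampled independently, so this has probability

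$$
\prod_{f=1}^PZ(G_f)\le\tau^{s\,c(I)}=\beta_M^{c(I)}. \qquad ∎
$$

**Proof of Theorem 2.7.** This reduction is the one used in [4, 5]. By Lemma 2.6, with probability at least $1-\eta(\beta_M)$ no mixed set is compatible. On this event, every compatible set has at most $M$ points, and those with exactly $M$ points are the true clusters.

For a minimizer, let $n_i\le M$ be the number of indices $j$ with $\mathbf u_j=\mathbf u_i$. Its cost is $\sum_i(KM-n_i)$. Comparison with the box centres shows that this is at most $2N=KM(KM-M)$. Thus $n_i=M$ for every $i$, and the minimizer is correct. ∎

## Appendix D: Proof of Corollary 2.8

If $p_0=1$, then $p_{\rm fail}=0<\eta_0$. Otherwise keep the notation of Appendix C, and put $L=\min\{\Delta,\,1+2\Delta p_0\}$. We bound $\tau$ in two ways.

First, $1=w+p_0w^\Delta\le w(1+p_0)$, so

$$
\tau^\Delta=q/w\le1-p_0^2\le e^{-p_0^2}.
$$

Second, put $y=w^\Delta$, so that $w=1-p_0y$. Then $y\le e^{-\Delta p_0y}\le1/(1+\Delta p_0y)$, and hence

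$$
1-y\ge\Delta p_0y^2\ge\Delta p_0\big(1-2(1-y)\big).
$$

Thus $1-y\ge\Delta p_0/(1+2\Delta p_0)$, and

$$
\tau^\Delta=1-\frac{p_0(1-y)}{w}\le e^{-p_0(1-y)}\le\exp\Big(-\frac{\Delta p_0^2}{1+2\Delta p_0}\Big).
$$

Together these bounds give $\beta_M\le\exp(-p_0^2P\rho/L)$. If $L\le1/\rho$, this is at most $\delta_0$. If $L\le6\rho$, it is at most $\gamma_0$, because $\frac12\log(e/2)<\frac16$. Since $\beta_0>\max\{\gamma_0,\delta_0\}$ and $\eta$ is strictly increasing, Theorem 2.7 yields

$$
p_{\rm fail}\le\eta(\beta_M)<\eta_0.
$$

Finally, if $M\le3$, then $L\le2<\sqrt6\le\max\{1/\rho,6\rho\}$. ∎

## References

[1] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, "Clusterpath: an algorithm for clustering using convex fusion penalties," *Proc. ICML*, 2011.

[2] G. K. Chen, E. C. Chi, J. M. O. Ranola and K. Lange, "Convex clustering: an attractive alternative to hierarchical clustering," *PLoS Computational Biology*, vol. 11, 2015.

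[3] J. T. Chi, E. C. Chi and R. G. Baraniuk, "$k$-POD: a method for $k$-means clustering of missing data," *The American Statistician*, vol. 70, 2016.

[4] S. Poddar and M. Jacob, "Clustering of data with missing entries," *Proc. ICASSP*, pp. 2831–2835, 2018. arXiv:1801.01455.

[5] S. Poddar and M. Jacob, "Clustering of data with missing entries using non-convex fusion penalties," arXiv:1709.01870. Journal version: *IEEE Trans. Signal Processing*, vol. 67, no. 22, pp. 5865–5880, 2019.

[6] X. Guan, "Statistical properties of $k$-means clustering for data missing completely at random," arXiv:2607.01945, 2026.

[7] B. Even, "Clustering Gaussian mixtures with missing data: computational and statistical thresholds," arXiv:2612.03565, 2026.

[8] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, 2009.

[9] N. Bansal, A. Blum and S. Chawla, "Correlation clustering," *Machine Learning*, vol. 56, 2004.

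[10] D. Galvin and Y. Zhao, "The number of independent sets in a graph with small maximum degree," *Graphs and Combinatorics*, vol. 27, 2011.

[11] A. Sah, M. Sawhney, D. Stoner and Y. Zhao, "The number of independent sets in an irregular graph," *J. Combinatorial Theory, Series B*, vol. 138, 2019. arXiv:1805.04021.
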